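\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[breaklinks]{hyperref}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Optimal Trade-off between Regret and Sparsity for Neural Networks with Group Lasso in CTR Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Regret and Sparsity for Neural Networks with Group Lasso}
\institute{}
\maketitle

\begin{abstract}
We determine how much accuracy an online learner must give up when its predictions may use only $K$ categorical features. The benchmark is the globally best Lipschitz network whose embedding table has group lasso norm at most $B$ and in which at most $q\ge2$ fields interact. For the log loss we prove that the minimax regret over $T$ rounds is
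$\tilde\Theta\big(BT^{1-1/q}+T(B/K)^{q/(q-1)}\big)$.
Thus about $B/\epsilon^{1-1/q}$ features are necessary and sufficient for excess loss $\epsilon$, whereas magnitude pruning and all deterministic online optimizers need $B/\epsilon$. The upper bound is attained by an optimizer with closed-form updates. Its time per example does not depend on the vocabulary, and it never evicts a feature. We also prove that the group lasso relaxation cannot be improved efficiently. Under the Small-Set Expansion Hypothesis, every polynomial-time learner needs about $k/\epsilon^{1-1/q}$ features to come within $\epsilon$ of the best network that uses $k$ features. For the error rate the corresponding threshold is $k/\epsilon$, already with two fields.
\end{abstract}

\section{Introduction}
\label{sec:1}

Models for click-through rate (CTR) prediction map each categorical feature to an embedding vector and pass these vectors to a neural network. Vocabularies contain millions of features, so the number of features that a model keeps is a central measure of its cost. Yue et al.~\cite{yue} combined adaptive optimizers with the sparse group lasso, and kept between 1.6\% and 13\% of the features with essentially no loss of accuracy. Their analysis assumes convexity and does not bound the number of features kept. This leaves two basic questions. How much accuracy must be lost under a budget of $K$ features? Can an efficient optimizer reach that limit?

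In this paper, we answer both questions in the worst case, with the global optimum of the non-convex problem as the benchmark. The answer is governed by the number $q$ of fields that interact in the network, and is summarized in Table~\ref{tab:results}. This section reviews the two closest lines of work and then explains where the exponent comes from.

\begin{table}[t]
\small\centering
\caption{Features needed for excess loss $\epsilon$, up to powers of $\log(1/\epsilon)$, for a fixed number of fields. Every row has matching upper and lower bounds. The last two lower bounds assume the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.}
\label{tab:results}
\setlength{\tabcolsep}{5pt}
\begin{tabular}{llll}
\toprule
\textbf{Benchmark} & \textbf{Loss} & \textbf{Learner} & \textbf{Features}\\
\midrule
group lasso norm $B$ & log loss & deterministic & $B/\epsilon$\\
group lasso norm $B$ & log loss & randomized & $B/\epsilon^{1-1/q}$\\
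$k$ features & log loss & polynomial time & $k/\epsilon^{1-1/q}$\\
$k$ features & error rate & polynomial time & $k/\epsilon$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Sparse Methods for Linear Models}

Truncated gradient \cite{langford}, regularized dual averaging \cite{xiao} and FTRL-Proximal \cite{mcmahan} produce sparse linear models from a stream. Their regret bounds do not control the size of the support. Shalev-Shwartz, Srebro and Zhang \cite{ssz} studied the trade-off between support size and accuracy directly, using Maurey's idea of sampling coordinates in proportion to their weights. Foster, Kale and Karloff \cite{fkk} showed that competing online with the best sparse linear model is computationally hard. For prediction with expert advice, a recent paper \cite{subscriptions} obtains nearly optimal regret while subscribing to only polylogarithmically many experts.

In a linear model each feature contributes to the prediction separately. In a network a feature may be useless unless several others are kept with it, and we will see that this changes the rate.

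\subsection{Group Lasso for Neural Networks}

Penalizing the norm of the weights attached to an input is a standard way to remove that input \cite{scardapane,ni,yue}. Statistical guarantees are known for global minimizers of such objectives on i.i.d.\ data \cite{feng,dinh}, but they do not come with an efficient way to find the minimizer. For two-field models, semidefinite relaxations give efficient regret bounds against the global optimum \cite{hks,christiano}, with no limit on the features used. To our knowledge, no earlier result gives the optimal regret against networks under a feature budget.

The closest combinatorial problem is the densest subhypergraph. Ghoshal and Lee \cite{ghoshal} showed that, under the Small-Set Expansion Hypothesis, the best approximation ratio for choosing a $\mu$ fraction of the vertices of a $q$-uniform hypergraph is about $\mu^{q-1}$. Our computational lower bound for the log loss rests on a relative of their hardness result in which the algorithm may choose many more vertices. We derive it from a theorem of Raghavendra, Steurer and Tulsiani \cite{rst}.

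\subsection{Motivation}

Suppose that a group lasso norm $B$ is spread evenly over $N>K$ features. Each embedding has norm $B/N$, so the network can lower the loss by about $B/N$. Suppose also that the label can be predicted only when $q$ features of an example are seen together. A random set of $K$ features contains all of them with probability $(K/N)^q$, and on those examples a sparse model can predict with full confidence. It therefore keeps up with the dense network as long as
\begin{equation}
(K/N)^q\ \ge\ B/N .
\label{eq:balance}
\end{equation}
At equality both sides are $(B/K)^{q/(q-1)}$. We prove that this example is the worst one.

Three steps are needed. The first is a pruning rule that achieves this rate for every network. The second is an optimizer that competes with all networks at once while keeping its own model prunable. We attach a radius to each feature and let the feature pay for a larger radius out of the loss it has saved. The third is a reduction showing that an efficient learner cannot tell a spread-out solution from a truly sparse one.

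\subsection{Outline of Contents}

Section~\ref{subsec:1.5} fixes the setting. Section~\ref{sec:2} gives the pruning rule, the optimizer and two examples. Section~\ref{sec:3} bounds the regret. Section~\ref{sec:4} gives the matching lower bounds, and Section~\ref{sec:5} concludes. The proofs are in Appendices~\ref{app:prune}--\ref{app:add}.

\subsection{Notations and Technical Background}
\label{subsec:1.5}

\paragraph{Models.}
A finite vocabulary of features is partitioned into $s$ fields. An \emph{example} $x$ is a set with at most one feature from each field, and a \emph{model} $h$ is a real function of examples. Every model has a unique expansion
\begin{equation}
h(x)=\sum_{A\subseteq x}c_A,\qquad c_A=\sum_{E\subseteq A}(-1)^{|A\setminus E|}h(E).
\label{eq:mobius}
\end{equation}
It has \emph{order at most $q$} if $c_A=0$ whenever $|A|>q$. We fix $2\le q\le s$. A \emph{cross} of $x$ is a subset of size at most $q$, possibly empty. An example has at most $m=\sum_{j=0}^q\binom sj$ crosses. The \emph{influence} of feature $i$ is
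\[
I_i(h)=\max_{x\ni i}|h(x)-h(x\setminus\{i\})| .
\]
For $B\ge1$, let $\mathcal H(B)$ be the set of models of order at most $q$ with $|h(\emptyset)|\le1$ and $\sum_iI_i(h)\le B$. Pairing the terms of \eqref{eq:mobius} that differ in $i$ gives $|c_A|\le2^{|A|-1}I_i(h)$ for $i\in A$. Hence every $h\in\mathcal H(B)$ satisfies
\begin{equation}
\sum_i\max_{A\ni i}|c_A|\ \le\ \bar B:=2^{q-1}B .
\label{eq:overlap}
\end{equation}
The left side is an overlapping group norm of the kind studied in \cite{zhao}. A \emph{$k$-feature model} has order at most $q$, takes values in $[-1,1]$, and depends only on $x\cap S$ for some set $S$ of at most $k$ features. It lies in $\mathcal H(2k)$.

\paragraph{Networks.}
A network is a model $h(x)=F(z_1,\dots,z_s)$, where $z_j$ is the embedding $u_i$ of the feature in field $j$, or zero if that field is empty. Suppose that $|F(z)-F(z')|\le L\sum_j\|z_j-z_j'\|_2$ on the inputs that occur. Then
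\[
\sum_iI_i(h)\le L\sum_i\|u_i\|_2 ,
\]
which is $L$ times the group lasso norm of the table. Conversely, any model is a network with $L=\sqrt2$ and mutually orthogonal embeddings of norms $I_i(h)$. So, up to a constant, $\mathcal H(B)$ consists of all Lipschitz networks of order at most $q$ and group lasso norm at most $B$, of any depth, width and embedding dimension.

If $F$ is a sum of functions of at most $q$ fields each, then $h$ has order at most $q$. Factorization machines \cite{rendle} have $q=2$, a cross network \cite{dcn} with $l$ layers has $q\le l+1$, and a general multilayer perceptron has $q=s$.

\paragraph{Protocol.}
A loss $f:\mathbb R\to[0,\infty)$ is \emph{admissible} if it is convex and $1$-Lipschitz with $f(0)\le1$. It is \emph{smooth} if $f'$ is also $1$-Lipschitz. For a label $y\in\{-1,1\}$, the log loss $\ln(1+e^{-y\hat y})$ is admissible and smooth. The loss $|\hat y-y|/2$ is admissible. We call it the \emph{error rate}, since on $[-1,1]$ it is the error probability of a random label with mean $\hat y$.

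A sequence $(x_t,f_t)_{t\le T}$ is fixed in advance. In round $t$ the learner chooses a set $S_t$ of at most $K$ features, sees $x_t\cap S_t$, and predicts $\hat y_t$. Then it receives $x_t$ and $f_t$ for training. This describes a served model in which all embeddings outside $S_t$ are zero. As in \cite{yue}, the optimizer may hold state for features that it does not serve. The learner is \emph{append-only} if $S_1\subseteq S_2\subseteq\cdots$. Its regret is
\[
\mathcal R_T(h)=\sum_{t=1}^Tf_t(\hat y_t)-\sum_{t=1}^Tf_t(h(x_t)).
\]
Asymptotic notation hides constants that depend on $s$ and $q$, and a tilde also hides powers of $\log(2K/B)$. We write $(v)_+=\max(v,0)$.

\section{Algorithm}
\label{sec:2}

\subsection{Closed-form Pruning}

The pruning rule drops features of very small influence, keeps those of large influence, and samples the rest. The surviving crosses are reweighted in the manner of Horvitz and Thompson \cite{ht}.

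\begin{theorem}
\label{thm:prune}
Let $h$ have order at most $q$. Let $Y>0$, $K\ge8sY$ and
\begin{equation}
\theta=(8sY/K)^{q/(q-1)} .
\label{eq:theta}
\end{equation}
Suppose that scores $b_i\ge\min(1,I_i(h))$ satisfy $\sum_{i:\,b_i\ge\theta}b_i\le Y$. Put each feature $i$ in $S$ independently with probability
\begin{equation}
\pi_i=\begin{cases}0&\text{if }b_i<\theta,\\ \min\big(1,Kb_i/(2Y)\big)&\text{otherwise,}\end{cases}
\label{eq:pi}
\end{equation}
and define
\begin{equation}
\hat h(x)=\sum_{A\subseteq x\cap S}c_A\prod_{i\in A}\pi_i^{-1}.
\label{eq:hhat}
\end{equation}
Then $\Pr(|S|>K)\le e^{-K/6}$. For every example $x$ and every smooth admissible loss $f$,
\[
\E f(\hat h(x))\le f(h(x))+(s+\tfrac18)\theta .
\]
\end{theorem}

Appendix~\ref{app:prune} contains the proof. The threshold $\theta$ is essential when $q\ge3$. A cross of $q$ features of score $b$ contributes variance proportional to $b^{2-q}$, which is unbounded as $b\to0$.

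\subsection{The Optimizer}

Algorithm~\ref{alg:main} runs online gradient descent \cite{zinkevich} on the weights $w_A$ of the crosses, and clips each weight at the smallest radius among its features. The clipped amount is credited to that feature. When its credit reaches the price $\lambda$, its radius doubles. A feature of radius $1$ imposes no clipping. The price acts as a group lasso coefficient, and it rises geometrically with the total radius bought.

Rising prices and the rounding of growing weights by fixed random thresholds are ideas from competitive analysis \cite{aap,setcover}. For $K\ge B$ we use the parameters
\begin{equation}
J=\lceil2\log_2(2K/B)\rceil,\quad Z=2J\bar B,\quad Y=4m\bar BJ^2,\quad \lambda_0=m+2^{-J}T/\bar B ,
\label{eq:params}
\end{equation}
with $\theta$ as in \eqref{eq:theta}.

\begin{algorithm}[t]\small
\caption{Append-only optimizer with a feature budget}
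\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $B$, $K$, $T$, step size $\alpha$
\STATE Initialize $\lambda=\lambda_0$, $w_A=0$, $r_i=2^{-J}$, $e_i=0$, and independent $\xi_i\sim\mathrm{Unif}(0,1)$
\FOR{$t=1$ {\bfseries to} $T$}
\STATE Let $S=\{i:\xi_i<\pi_i\}$, where $\pi_i$ is given by \eqref{eq:pi} with $b_i=mr_i$
\IF{$|S|\le K$}
\STATE $S_t=S$ and $\hat y_t=\sum_{A\subseteq x_t\cap S,\,|A|\le q}w_A\prod_{i\in A}\pi_i^{-1}$
\ELSE
\STATE $S_t=S_{t-1}$ and $\hat y_t=0$
\ENDIF
\STATE Receive $x_t$ and $f_t$, and take $g_t\in\partial f_t\big(\sum_{A\subseteq x_t,\,|A|\le q}w_A\big)$
\FOR{each cross $A$ of $x_t$}
\STATE $w_A\leftarrow w_A-\alpha g_t$
\IF{$A$ contains a feature of radius less than $1$}
\STATE Let $i\in A$ have the smallest radius
\STATE $e_i\leftarrow e_i+(|w_A|-r_i)_+/\alpha$; \ $w_A\leftarrow\sign(w_A)\min(|w_A|,r_i)$
\ENDIF
\ENDFOR
\FOR{each $i\in x_t$ in turn}
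\STATE {\bfseries if} $e_i\ge\lambda$ {\bfseries then} $\lambda\leftarrow(1+r_i/Z)\lambda$; \ $r_i\leftarrow2r_i$; \ $e_i\leftarrow0$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

Variables are created on first use, and the set $S$ can change only when a radius doubles. A round therefore takes $O(mq)$ arithmetic and dictionary operations. Radii never decrease, so the learner is append-only. It serves at most $K$ distinct features during the entire run.

\subsection{Concrete Examples}

Theorem~\ref{thm:prune} can also be used with other optimizers.

\subsubsection*{Networks Trained by \textsc{Group Adam}.}
Take a network with $L\sum_i\|u_i\|_2\le Y$, for instance an iterate of an optimizer from \cite{yue}, and set $b_i=L\|u_i\|_2$. Comparing the coefficients of each $c_A$ shows that \eqref{eq:hhat} equals
\[
\hat h(x)=\sum_{E\subseteq x\cap S}h(E)\prod_{i\in E}\pi_i^{-1}\prod_{i\in(x\cap S)\setminus E}(1-\pi_i^{-1}).
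\]
The pruned model thus consists of the kept embeddings and the original upper layers, evaluated on at most $2^s$ masked inputs. It needs no retraining.

\subsubsection*{Factorization Machines.}
If $F$ is affine in each field, then $\hat h$ is the same architecture with each kept $u_i$ replaced by $u_i/\pi_i$. For a factorization machine the excess loss is $O((Y/K)^2)$.

\section{Sparsity and Regret Analysis}
\label{sec:3}

Let $h_t$ be the unpruned model whose coefficients are the weights $w_A$ at the start of round $t$. It does not depend on the $\xi_i$. Our main lemma says that clipping costs almost nothing, while the total radius stays within a factor $4J^2$ of $\bar B$.

\begin{lemma}
\label{lem:dense}
Let $K\ge B$ and $0<\alpha\le1/m$, and let the losses be admissible. Every model $h$ of order at most $q$ that satisfies \eqref{eq:overlap} obeys
\begin{equation}
\sum_{t=1}^T\big(f_t(h_t(x_t))-f_t(h(x_t))\big)\le\frac{\|c\|_2^2}{2\alpha}+\frac{\alpha mT}{2}+2J\big(m\bar B+2^{-J}T\big).
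\label{eq:dense}
\end{equation}
Moreover, at all times,
\begin{equation}
\sum_{i:\,r_i>2^{-J}}r_i\le4\bar BJ^2 .
\label{eq:mass}
\end{equation}
\end{lemma}

Combining Lemma~\ref{lem:dense} with Theorem~\ref{thm:prune} gives the regret of the served model. Both the lemma and the next theorem are proved in Appendix~\ref{app:regret}.

\begin{theorem}
\label{thm:regret}
In the setting of Lemma~\ref{lem:dense}, suppose that the losses are smooth and $K\ge8sY$. Then Algorithm~\ref{alg:main} satisfies
\begin{equation}
\E\mathcal R_T(h)\le\frac{\|c\|_2^2}{2\alpha}+\frac{\alpha mT}{2}+2Jm\bar B+(s+1)\theta T .
\label{eq:regret}
\end{equation}
\end{theorem}

The first two terms are the usual bound for gradient descent with no budget. Choosing the step size gives the following corollaries, which are proved in Appendix~\ref{app:add}.

\begin{corollary}
\label{cor:ball}
For smooth admissible losses and $K\ge B$, there is an append-only learner with $O(mq)$ operations per round such that every $h\in\mathcal H(B)$ satisfies
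\[
\E\mathcal R_T(h)=\tilde O\big(BT^{1-1/q}+T(B/K)^{q/(q-1)}\big).
\]
\end{corollary}

\begin{corollary}
\label{cor:sparse}
Let $\epsilon\in(0,1)$. For smooth admissible losses, Algorithm~\ref{alg:main} has expected regret at most $\epsilon T$ against every $k$-feature model, with
\[
K=O\big(k\,\epsilon^{-(1-1/q)}\log^2(2/\epsilon)\big)\qquad\text{and}\qquad T=O(k^q/\epsilon^2).
\]
\end{corollary}

\begin{corollary}
\label{cor:det}
For all admissible losses, a deterministic append-only variant of Algorithm~\ref{alg:main} satisfies \eqref{eq:regret} with $Y/K$ in place of $\theta$.
\end{corollary}

\section{Lower Bounds}
\label{sec:4}

The lower bounds allow $S_t$ to change freely between rounds. They also allow the prediction to be any function of $x_t\cap S_t$ and the past.

\subsection{Networks of Bounded Group Lasso Norm}

The main hard instance uses one-dimensional embeddings and the fixed upper layers
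\begin{equation}
F_q(z_1,\dots,z_q)=\sign(z_1\cdots z_q)\min_j|z_j| .
\label{eq:check}
\end{equation}
This function has $L=1$. It is a ReLU network with $O(q)$ units, because it is obtained by iterating $F_2(a,b)=(|a+b|-|a-b|)/2$.

\begin{theorem}
\label{thm:lower}
Consider the log loss, and let $K\ge\max(B,q)$.
\begin{enumerate}
\item[(a)] There are a distribution and a network $h\in\mathcal H(B)$ of the form \eqref{eq:check} such that, on i.i.d.\ data, every learner has $\E\mathcal R_T(h)\ge T(B/K)^{q/(q-1)}/512$.
\item[(b)] If $T\ge B^q$, then for every learner some sequence and some $h\in\mathcal H(B)$ give $\E\mathcal R_T(h)\ge BT^{1-1/q}/(8q)$.
\item[(c)] For every deterministic learner, some sequence and some $h\in\mathcal H(B)$ give $\mathcal R_T(h)\ge TB/(16K)$.
\item[(d)] There are a distribution and a two-field network in $\mathcal H(B)$ for which keeping the $K$ embeddings of largest norm raises the expected loss by at least $B/(24K)$, even after arbitrary retraining on those features.
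\end{enumerate}
\end{theorem}

See Appendix~\ref{app:lower} for the proof. Parts (a) and (b) match Corollary~\ref{cor:ball}, which gives our main result.

\begin{corollary}
\label{cor:minimax}
For $K\ge\max(B,q)$ and $T\ge B^q$, the minimax expected regret against $\mathcal H(B)$ under the log loss, over all vocabularies, is
\[
\tilde\Theta\big(BT^{1-1/q}+T(B/K)^{q/(q-1)}\big).
\]
The same holds if the learner is required to be append-only.
\end{corollary}

\subsection{Networks with Few Features}

The network in Theorem~\ref{thm:lower}(a) has many small embeddings. Against a $k$-feature model, an inefficient learner needs only $K=k$ features, because it can run exponential weights over all sets of size $k$. One may therefore hope that some efficient method improves on the group lasso relaxation. The next theorem gives evidence that none does.

Say that a learner has \emph{overhead $C$ at accuracy $\epsilon$} if the following holds. Given $k$ and a vocabulary of size $N$, it runs for $T=\mathrm{poly}(N)$ rounds in time $\mathrm{poly}(N)$ with $K\le Ck$. On every i.i.d.\ stream, its expected regret against every $k$-feature model is at most $\epsilon T$. The polynomials may depend on $s$, $q$ and $\epsilon$. The Small-Set Expansion Hypothesis \cite{rs} is stated in Appendix~\ref{app:hard}.

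\begin{theorem}
\label{thm:hard}
Assume the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For all sufficiently small $\epsilon$, every overhead $C$ at accuracy $\epsilon$ satisfies
\begin{enumerate}
\item[(a)] $C\ge\epsilon^{-(1-1/q)}/\log^{O(1)}(1/\epsilon)$ for the log loss;
\item[(b)] $C\ge\epsilon^{-1}/\log^{O(1)}(1/\epsilon)$ for the error rate.
\end{enumerate}
\end{theorem}

The proof occupies Appendix~\ref{app:hard}. The two parts match Corollaries~\ref{cor:sparse} and~\ref{cor:det}, respectively.

\subsection{Discussion}

\paragraph{Interaction order.}
The best possible saving over the deterministic rate is a factor of about $\epsilon^{-1/q}$ in the number of features. This is substantial for factorization machines and shallow cross networks. It is small for a general perceptron on twenty fields. Large gains over magnitude pruning in such networks must therefore come from favorable structure in the data or the network.

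\paragraph{Randomness and smoothness.}
Both are needed for the improved exponent. Theorem~\ref{thm:lower}(c) covers every deterministic optimizer, including those of \cite{yue} once their random seed is fixed. Theorem~\ref{thm:hard}(b) shows that the saving disappears for the error rate.

\paragraph{Limitations.}
Algorithm~\ref{alg:main} serves a model made of crosses, whose number of weights can be of order $K^q$. Its training state is not limited by the budget. The regret against $\mathcal H(B)$ is small only when $T\gg B^q$, which Theorem~\ref{thm:lower}(b) shows to be unavoidable for this class.

\section{Conclusion}
\label{sec:5}

We have determined, up to logarithmic factors, the minimax regret under a feature budget against networks of bounded group lasso norm. The price of the budget is $(B/K)^{q/(q-1)}$ per round. A closed-form optimizer attains it without evicting any feature. Under the Small-Set Expansion Hypothesis, no efficient learner achieves a better exponent even against exactly sparse networks. It remains open whether the same rate is possible when the optimizer's state, too, may involve only $K$ features.

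\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:prune}}
\label{app:prune}

\begin{proof}
By \eqref{eq:pi}, $\E|S|\le K/2$, and the Chernoff bound gives $\Pr(|S|>K)\le e^{-K/6}$.

Put $\eta=2Y/K$ and $\omega=4s\eta\le1$. Since $\theta=\omega^{q/(q-1)}$, we have
\begin{equation}
\omega^2\le\theta\le\omega,\qquad \omega^2(\omega/\theta)^{q-2}=\theta .
\label{eq:omega}
\end{equation}
Note that $I_i(h)\le b_i$ whenever $b_i<1$. Let $x'=\{i\in x:b_i\ge\theta\}$. Removing the other features of $x$ one at a time gives
\begin{equation}
|h(x)-h(x')|\le s\theta .
\label{eq:bias}
\end{equation}

For $i\in x'$ put $\delta_i=\one\{i\in S\}/\pi_i-1$. These variables are independent, with mean zero and variance $1/\pi_i-1$. Expanding \eqref{eq:hhat},
\[
\hat h(x)=\sum_{A\subseteq x'}D_A\prod_{i\in A}\delta_i,\qquad
D_A=\sum_{A\subseteq A'\subseteq x'}c_{A'}=\sum_{E\subseteq A}(-1)^{|E|}h(x'\setminus E).
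\]
The first formula for $D_A$ shows that $D_A=0$ if $|A|>q$. The second shows that $|D_A|\le2^{|A|-1}I_i(h)$ for every $i\in A$. By orthogonality,
\[
\E\hat h(x)=h(x'),\qquad \Var\hat h(x)=\sum_{\emptyset\ne A\subseteq x'}D_A^2\prod_{i\in A}(1/\pi_i-1).
\]

A term vanishes unless $\theta\le b_i<\eta$ for all $i\in A$. In that case let $j=|A|$ and $b=\min_{i\in A}b_i$. The term is at most $4^{j-1}b^2(\eta/b)^j$. This is at most $\eta^2$ for $j=1$, and at most $4^{j-1}\eta^j\theta^{2-j}$ for $j\ge2$. There are at most $s^j/j!$ sets of size $j$, so \eqref{eq:omega} gives
\[
\Var\hat h(x)\le s\eta^2+\sum_{j=2}^q\frac{\omega^2}{4\,j!}\Big(\frac\omega\theta\Big)^{j-2}\le\frac\theta{32}+\frac{(e-2)\theta}{4}\le\frac\theta4 .
\]
Smoothness yields $\E f(\hat h(x))\le f(h(x'))+\theta/8$. The claim follows from \eqref{eq:bias} and the Lipschitz property. \qed
\end{proof}

\section{Proofs of Lemma~\ref{lem:dense} and Theorem~\ref{thm:regret}}
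\label{app:regret}

A feature of radius $1$ receives no credit, so all radii lie in $\{2^{-J},\dots,1/2,1\}$. Since radii never decrease, at the start of every round
\begin{equation}
|w_A|\le r_i\qquad\text{for all }i\in A\text{ with }r_i<1 .
\label{eq:invariant}
\end{equation}

\subsection{Proof of Lemma~\ref{lem:dense}}

\begin{proof}
Let $a_i=\max_{A\ni i}|c_A|$. Fix a round $t$ and a cross $A$ of $x_t$. Let $w$ be its weight before the update, $v=w-\alpha g_t$, and $w'$ its weight after the update. Then
\[
g_t(w-c_A)=\frac{(w-c_A)^2-(v-c_A)^2}{2\alpha}+\frac{\alpha g_t^2}{2}.
\]
If $w'\ne v$, then some feature $i\in A$ receives the credit $o=|v-w'|/\alpha$, and $o\le1$ by \eqref{eq:invariant}. For a sign $\sigma$ we have $w'=\sigma r_i$ and $v=w'+\sigma\alpha o$. Hence
\[
(v-c_A)^2\ge(w'-c_A)^2+2\alpha o(r_i-a_i).
\]
Let $o_{t,i}\le m$ be the total credit given to $i$ in round $t$, and let $r_{t,i}$ be its radius at the start of that round. Summing over crosses and rounds and using convexity,
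\begin{equation}
\sum_t\big(f_t(h_t(x_t))-f_t(h(x_t))\big)\le\frac{\|c\|_2^2}{2\alpha}+\frac{\alpha mT}2+\sum_{t,i}o_{t,i}(a_i-r_{t,i}).
\label{eq:master}
\end{equation}

Let $\lambda^*$ be the final price. At the start of each round $e_i<\lambda\le\lambda^*$. So a feature collects at most $\lambda^*+m\le2\lambda^*$ credit at each of the $J$ radii below $1$. By \eqref{eq:overlap},
\begin{equation}
\sum_{t,i}o_{t,i}a_i\le2J\lambda^*\bar B=Z\lambda^* .
\label{eq:missed}
\end{equation}
Next consider a doubling from radius $r$ at price $\lambda$. The feature collected at least $\lambda$ credit while its radius was $r$, and the doubling raises the price by $\lambda r/Z$. Summing over all doublings,
\begin{equation}
\sum_{t,i}o_{t,i}r_{t,i}\ge Z(\lambda^*-\lambda_0).
\label{eq:paid}
\end{equation}
By \eqref{eq:missed} and \eqref{eq:paid}, the last sum in \eqref{eq:master} is at most $Z\lambda_0=2J(m\bar B+2^{-J}T)$. This proves \eqref{eq:dense}.

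Now apply \eqref{eq:master} with $h=0$. Its left side is at least $-T$, because $f_t\ge0$ and $f_t(0)\le1$. With \eqref{eq:paid} and $\alpha m\le1$, this gives $Z(\lambda^*-\lambda_0)\le3T/2$. Since $Z\lambda_0\ge2J2^{-J}T$ and $J\ge2$,
\[
\lambda^*/\lambda_0\le1+3\cdot2^J/(4J)\le2^J .
\]
Let $G=\sum_i(r_i-2^{-J})$ be the total growth of the radii at the end. Because $1+u\ge2^u$ on $[0,1]$, we have $\lambda^*/\lambda_0\ge2^{G/Z}$. Thus $G\le ZJ=2\bar BJ^2$. A radius that has doubled at least once satisfies $r_i\le2(r_i-2^{-J})$, and \eqref{eq:mass} follows. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:regret}}

\begin{proof}
From \eqref{eq:theta}, \eqref{eq:params}, $s\ge2$ and $\bar B\ge2B$,
\[
\theta\ge(8sY/K)^2\ge(128mJ^2B/K)^2,\qquad 2^{-J}\le(B/K)^2/4 .
\]
Using also $e^{-K/6}\le20/K^2$, we get
\begin{equation}
m2^{-J}<\theta,\qquad 2J2^{-J}\le\theta/4,\qquad e^{-K/6}\le\theta/4 .
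\label{eq:small}
\end{equation}

Fix $t$. By \eqref{eq:invariant}, $I_i(h_t)\le mr_i$ when $r_i<1$. So the scores $b_i=mr_i$ satisfy $b_i\ge\min(1,I_i(h_t))$ for all $i$. By \eqref{eq:mass} and \eqref{eq:small}, $\sum_{i:\,b_i\ge\theta}b_i\le Y$. The model $h_t$ and the scores depend only on the fixed input sequence, so the set $S$ in round $t$ has the law required by Theorem~\ref{thm:prune}.

If $|S|\le K$, the algorithm predicts $\hat h_t(x_t)$. Otherwise it loses at most $1$. As losses are nonnegative,
\[
\E f_t(\hat y_t)\le\E f_t(\hat h_t(x_t))+e^{-K/6}\le f_t(h_t(x_t))+(s+\tfrac38)\theta .
\]
Sum over $t$, and apply \eqref{eq:dense} and \eqref{eq:small}. \qed
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

\begin{proof}
Fields that are not mentioned are left empty. We use the inequality
\begin{equation}
\ln(1+e^{-\delta})\le\ln2-\delta/2+\delta^2/8\le\ln2-\delta/4\qquad(0\le\delta\le2).
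\label{eq:gain}
\end{equation}

(a) Field $j\le q$ has the features $(j,v,\sigma)$ with $v\in\{1,\dots,n\}$ and $\sigma\in\{-1,1\}$. Draw all $v_j$ and $\sigma_j$ independently and uniformly, and let the label be $y=\sigma_1\cdots\sigma_q$.

Call round $t$ \emph{covered} if, for every $j$, the set $S_t$ contains at least one of $(j,v_j,1)$ and $(j,v_j,-1)$. Condition on the past, on the learner's randomness and on $v_1,\dots,v_q$. If the round is not covered, then flipping a suitable $\sigma_j$ flips the label and leaves $x_t\cap S_t$ unchanged. The conditional expected loss is then at least $\ln2$. Therefore
\begin{equation}
\E f_t(\hat y_t)\ge\ln2-\Pr(\text{round $t$ is covered}).
\label{eq:covered}
\end{equation}
This argument uses only that the signs are uniform and independent of everything else.

Put $R=qn$. If $S_t$ has $K_j$ features in field $j$, the round is covered with probability at most $\prod_j(K_j/n)\le(K/R)^q$. Give $(j,v,\sigma)$ the embedding $\sigma\delta$ with $\delta=B/(2R)$, and let $h$ be the network \eqref{eq:check}. Its group lasso norm is $B$ and $h(x_t)=\delta y_t$.

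Let $R_0=(16K^q/B)^{1/(q-1)}\ge K$ and $n=\lceil R_0/q\rceil$. Then $R_0\le R\le2R_0$ and $\delta\le1$. By \eqref{eq:gain} and \eqref{eq:covered},
\[
\frac{\E\mathcal R_T(h)}T\ge\frac B{8R}-\Big(\frac KR\Big)^q\ge\frac B{16R}\ge\frac B{32R_0}\ge\frac1{512}\Big(\frac BK\Big)^{q/(q-1)}.
\]

(b) Give each of the first $q$ fields $n=\lceil T^{1/q}\rceil$ features. Present $T$ distinct examples of size $q$ with independent uniform labels. Every learner has expected loss at least $\ln2$ per round. Let $\delta=B/(qn)\le1$, set $c_{x_t}=\delta y_t$, and set all other coefficients to zero. Each of the $qn$ features has influence at most $\delta$, so $h\in\mathcal H(B)$. By \eqref{eq:gain}, the expected regret is at least $\delta T/4\ge BT^{1-1/q}/(8q)$. Some fixed label sequence attains this value.

(c) Use one field with the features $(v,\sigma)$, where $v\in\{1,\dots,K+1\}$ and $\sigma\in\{-1,1\}$. In round $t$ choose $v$ such that neither $(v,1)$ nor $(v,-1)$ is in $S_t$. The prediction is then the same for both signs. Choose $\sigma$ with $\sigma\hat y_t\le0$, and present $(v,\sigma)$ with label $\sigma$. The learner is deterministic, so this sequence can be fixed in advance. The learner loses at least $\ln2$ per round. The linear model with weights $\sigma B/(2K+2)$ lies in $\mathcal H(B)$, and \eqref{eq:gain} gives the claim.

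(d) Use the distribution of (a) with two fields and $n=K$. With $\delta=B/(6K)$, take the embeddings $2\sigma\delta$ in the first field and $\sigma\delta$ in the second. The network $F_2$ has group lasso norm $B$ and outputs $\delta y$. The $K$ largest embeddings all belong to the first field, which is independent of the label. Any model on these features has expected loss at least $\ln2$, and \eqref{eq:gain} gives the claim. \qed
\end{proof}

\section{Proof of Theorem~\ref{thm:hard}}
\label{app:hard}

\subsection{A Hard Problem on Graphs}

For a weighted undirected graph on $V$ without isolated vertices, let $P$ be the random walk operator and $\mu$ the distribution proportional to degree. Expectations, inner products and norms of functions on $V$ refer to $\mu$. The expansion of $U\subseteq V$ is $\Phi(U)=1-\langle\one_U,P\one_U\rangle/\mu(U)$.

The Small-Set Expansion Hypothesis \cite{rs} states that for every $\eta>0$ there is $\delta>0$ for which the following two cases are NP-hard to distinguish: some set of measure $\delta$ has expansion at most $\eta$, or every set of measure $\delta$ has expansion at least $1-\eta$.

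Let $\Gamma_\rho(a)$ be the probability that two $\rho$-correlated standard Gaussians both lie in a half-line of measure $a$. We use the following result of Raghavendra, Steurer and Tulsiani (\cite{rst}, Theorem 3.5; see also the restatement in \cite{wu}).

\begin{theorem}[\cite{rst}]
\label{thm:rst}
Assume the Small-Set Expansion Hypothesis. For every sufficiently small $\eta>0$, every positive integer $Q$ and every $\gamma>0$, it is NP-hard to distinguish the following cases.
\begin{description}
\item[Yes:] There are $Q$ disjoint sets, each of measure $1/Q$ and expansion at most $2\eta$.
\item[No:] Every $U\subseteq V$ satisfies $\langle\one_U,P\one_U\rangle\le\Gamma_{1-\eta/2}(\mu(U))+\gamma$.
\end{description}
\end{theorem}

Fix such an $\eta\le1/4$. Gaussian hypercontractivity \cite{odonnell} gives $\Gamma_\rho(a)\le a^{2/(1+\rho)}$. So there is an absolute constant $\zeta\in(0,1]$ such that, in the No case,
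\begin{equation}
\langle\one_U,P\one_U\rangle\le\mu(U)^{1+\zeta}+\gamma\qquad\text{for all }U\subseteq V.
\label{eq:no}
\end{equation}
The next lemma shows that a walk of length $O(\log\log Q)$ amplifies this weak bound to a nearly optimal one.

\begin{lemma}
\label{lem:walk}
There is an absolute constant $C_1$ with the following property. For large $Q$, put $p=\lceil\ln Q\rceil$, $\Lambda=(\ln Q)^{C_1}$ and $\gamma=Q^{-p}$. Then there is an integer $\ell$, depending only on $Q$, such that $M=P^\ell$ satisfies the following.
\begin{description}
\item[Yes:] Some $U$ with $\mu(U)=1/Q$ has $\langle\one_U,M\one_U\rangle\ge1/(\Lambda Q)$.
\item[No:] Every $g:V\to[0,1]$ has $\|Mg\|_p\le\Lambda\max(\E g,1/Q)$.
\end{description}
\end{lemma}

\begin{proof}
Consider the No case, and let $\kappa=\zeta/3$. For $a\in(0,1]$ define
\[
N_\ell(a)=\sup\{\|P^\ell g\|_p:\ 0\le g\le1,\ \E g\le a\}.
\]
Take such a $g$ and put $\tau=a^\kappa$. The sets $U=\{g>\tau\}$ and $U'=\{P(g\one_U)>\tau\}$ have measure at most $a/\tau$ each. Pointwise,
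\[
Pg\le\tau+P(g\one_U)\le2\tau+\one_{U'}P\one_U .
\]
Apply \eqref{eq:no} to $U\cup U'$. Since $(1-\kappa)(1+\zeta)\ge1+\kappa$,
\[
\E(Pg-2\tau)_+\le(2a/\tau)^{1+\zeta}+\gamma\le4a^{1+\kappa}+\gamma .
\]
We can therefore write $Pg=g_1+g_2+g_3$, where $g_1=\min(Pg,2\tau)$, and $g_2,g_3$ take values in $[0,1]$ with $\E g_2\le4a^{1+\kappa}$ and $\E g_3\le\gamma$. Apply the definition of $N_\ell$ to $g_1/(2\tau)$ and $g_2/4$, and use $\|P^\ell g_3\|_p\le\|g_3\|_p\le\gamma^{1/p}=1/Q$. This gives
\begin{equation}
N_{\ell+1}(a)\le2a^\kappa N_\ell(a^{1-\kappa})+4N_\ell(a^{1+\kappa})+1/Q .
\label{eq:rec}
\end{equation}

Let $\beta_0=1-1/p$ and $\beta_{\ell+1}=\beta_\ell-\kappa\min(\beta_\ell,1-\beta_\ell)$. We claim that
\begin{equation}
N_\ell(a)\le7^\ell\big(a^{1-\beta_\ell}+1/Q\big).
\label{eq:ind}
\end{equation}
For $\ell=0$ this follows from $\|g\|_p\le a^{1/p}$. Substituting \eqref{eq:ind} into \eqref{eq:rec} produces powers of $a$ with exponents $1-\beta_\ell+\kappa\beta_\ell$ and $1-\beta_\ell+\kappa(1-\beta_\ell)$. Both are at least $1-\beta_{\ell+1}$, which completes the induction.

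While $\beta_\ell>1/2$, the quantity $1-\beta_\ell$ grows by the factor $1+\kappa$ in each step. Afterwards $\beta_\ell$ shrinks by the factor $1-\kappa$. So $\beta_\ell\le1/p$ for some even $\ell=O(\log p)$. For $a\ge1/Q$ we have $a^{-1/p}\le e$, and \eqref{eq:ind} gives $N_\ell(a)\le4\cdot7^\ell a$. Choose $C_1$ so that $4\cdot7^\ell\le\Lambda$.

In the Yes case, take $U$ with $\mu(U)=1/Q$ and $\langle\one_U,P\one_U\rangle\ge\mu(U)/2$. The operator $P$ is self-adjoint and $\ell$ is even. Jensen's inequality for the spectral measure of $\one_U$ gives $\langle\one_U,P^\ell\one_U\rangle\ge2^{-\ell}\mu(U)\ge1/(\Lambda Q)$. \qed
\end{proof}

\subsection{The Reductions}

\begin{proof}[of Theorem~\ref{thm:hard}]
Given a small $\epsilon$, let $Q=\lfloor1/(8\epsilon\ln^{qC_1}(1/\epsilon))\rfloor$. Then $p\ge q$ and
\begin{equation}
\epsilon\le1/(8Q\Lambda^q).
\label{eq:eps}
\end{equation}
Take an instance of Theorem~\ref{thm:rst}, with $\gamma$ and $M$ as in Lemma~\ref{lem:walk}. Replace each vertex $v$ by $\lceil Q|V|\mu(v)\rceil$ \emph{copies}. If we draw $v\sim\mu$ and then a uniform copy of $v$, each copy has probability at most $1/(Q|V|)$. In the Yes case the set $U$ has at most $2|V|$ copies. We show that a learner with small overhead $C$ distinguishes the two cases in randomized polynomial time. We may assume $C\ge1$.

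(a) Suppose that $C\le Q^{1-1/q}/(16q\Lambda^2)$. The features of field $j\le q$ are the triples $(j,a,\sigma)$, where $a$ is a copy and $\sigma$ is a sign. Draw $v_0\sim\mu$. Independently for each $j$, draw $v_j$ from $M(v_0,\cdot)$, a uniform copy $a_j$ of $v_j$ and a uniform sign $\sigma_j$. The label is $\sigma_1\cdots\sigma_q$. Run the learner with $k=4q|V|$, and put $\Delta=1/(4Q\Lambda^q)$. Define covered rounds as in Appendix~\ref{app:lower}, with $a_j$ in place of $v_j$. Then \eqref{eq:covered} holds.

In the Yes case, give $(j,a,\sigma)$ the embedding $\sigma$ if $a$ is a copy of a vertex of $U$, and zero otherwise. The network \eqref{eq:check} is a $k$-feature model. It outputs the label when all of $v_1,\dots,v_q$ lie in $U$, and zero otherwise. By Jensen's inequality on $U$, the first event has probability
\[
\E(M\one_U)^q\ge\mu(U)\Big(\frac{\langle\one_U,M\one_U\rangle}{\mu(U)}\Big)^q\ge\frac1{Q\Lambda^q}.
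\]
By \eqref{eq:gain}, the network has expected loss at most $\ln2-\Delta$. By \eqref{eq:eps} and \eqref{eq:covered}, the expected fraction of covered rounds is at least $\Delta-\epsilon\ge\Delta/2$.

In the No case, fix $S_t$. Let $g(v)$ be the fraction of the copies of $v$ that occur in $S_t$ in some field with some sign. Then $\E g\le Ck/(Q|V|)=4qC/Q$. The round is covered with probability at most
\[
\E(Mg)^q\le\|Mg\|_p^q\le(4qC\Lambda/Q)^q\le\frac1{4^qQ\Lambda^q}\le\frac\Delta4 .
\]
The fraction of covered rounds is observable and lies in $[0,1]$. So $O(\Delta^{-2})$ independent runs distinguish the two cases, a contradiction. Hence $C>Q^{1-1/q}/(16q\Lambda^2)$, which proves (a).

(b) Suppose that $C\le Q/(60\Lambda^2)$. Use two fields, each with one feature per copy, and put $\varphi=1/(2\Lambda)$. Draw $v_1\sim\mu$, $v_2\sim M(v_1,\cdot)$ and uniform copies $a_1,a_2$. With probability $1/(2-\varphi)$, present both features with label $-1$. Otherwise present only $a_1$ with label $1$. Run the learner with $k=4|V|$, and put $\Delta=\varphi/(2Q)$.

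Clip predictions to $[-1,1]$, which cannot increase the loss. The \emph{gain} of a prediction $\hat y$ over the constant prediction $-1$ is then $y(1+\hat y)/2$. Fix a served set. Let $g_1(v)$ and $g_2(v)$ be the fractions of the copies of $v$ served in the two fields. Rounds in which a second feature is visible have label $-1$, and so have no positive gain. For the other rounds,
\begin{equation}
\E\big[y\cdot\one\{\text{no second feature is visible}\}\,\big|\,a_1\big]=\frac{Mg_2(v_1)-\varphi}{2-\varphi}.
\label{eq:signed}
\end{equation}

In the Yes case, serve the copies of $U$ in both fields. Predict $1$ when only the first feature is visible, and $-1$ otherwise. This is a $k$-feature model. By \eqref{eq:signed}, its expected gain is
\[
\frac{\langle\one_U,M\one_U\rangle-\varphi/Q}{2-\varphi}\ge\Delta .
\]
By \eqref{eq:eps}, the learner's expected average gain is at least $\Delta/2$.

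In the No case, $\E g_1$ and $\E g_2$ are at most $\nu=4C/Q\le1/(15\Lambda^2)\le\varphi/2$. When no feature is visible, the prediction cannot depend on $a_1$. Such rounds contribute no positive expected gain, because
\[
\E[(1-g_1)(Mg_2-\varphi)]\le\nu-\varphi(1-\nu)\le0 .
\]
By \eqref{eq:signed} and Markov's inequality, the rounds in which only the first feature is visible contribute at most
\[
\mu\{Mg_2>\varphi\}\le(\Lambda\nu/\varphi)^p\le(2/15)^p\le Q^{-2}\le\Delta/4
\]
for large $Q$. The gain is bounded and observable, so repeated runs again distinguish the two cases. Hence $C>Q/(60\Lambda^2)$, which proves (b). \qed
\end{proof}

\section{Additional Proofs}
\label{app:add}

\subsection{Proof of Corollary~\ref{cor:ball}}

\begin{proof}
We prove the explicit bound
\begin{equation}
\E\mathcal R_T(h)\le3m\bar BT^{1-1/q}+2Jm\bar B+(s+1)T(8sY/K)^{q/(q-1)}.
\label{eq:explicit}
\end{equation}
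Let $\tau=\bar BT^{-1/q}$. If $\tau>1$ or $K<8sY$, the right side exceeds $T$, and always predicting zero suffices. Otherwise run Algorithm~\ref{alg:main} with $\alpha=\tau/m$.

Given $h\in\mathcal H(B)$, obtain $h'$ by setting to zero all coefficients with $|c_A|\le\tau$. Then $|h-h'|\le m\tau$, and the coefficients $c'$ of $h'$ still satisfy \eqref{eq:overlap}. Let $a_i=\max_{A\ni i}|c_A|$. A surviving coefficient with $|A|=j\ge2$ obeys
\[
c_A^2\le\tau^{2-j}|c_A|^j\le\tau^{2-j}\prod_{i\in A}a_i .
\]
Therefore
\[
\|c'\|_2^2\le1+\bar B^2+\sum_{j=2}^q\frac{\tau^{2-j}\bar B^j}{j!}\le3\bar B^2T^{1-2/q}.
\]
Apply Theorem~\ref{thm:regret} to $h'$ and add $m\tau T$. The terms of order $T^{1-1/q}$ total at most $(\frac32m+\frac12+m)\bar BT^{1-1/q}$, which gives \eqref{eq:explicit}. \qed
\end{proof}

\subsection{Proof of Corollary~\ref{cor:sparse}}

\begin{proof}
A $k$-feature model lies in $\mathcal H(2k)$ and has $\|c\|_2^2\le4^q(k+1)^q$. Take $B=2k$, $\alpha=\epsilon/m$ and $K=\lceil C'k\,\epsilon^{-(1-1/q)}\log^2(2/\epsilon)\rceil$. Then $J=O(\log C'+\log(2/\epsilon))$. For a large constant $C'$ we get $K\ge8sY$ and $(s+1)\theta\le\epsilon/4$. The second term of \eqref{eq:regret} is $\epsilon T/2$. The first and third terms total at most $\epsilon T/4$ once $T$ is a large enough constant multiple of $k^q/\epsilon^2$. \qed
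\end{proof}

\subsection{Proof of Corollary~\ref{cor:det}}

\begin{proof}
Keep the updates of Algorithm~\ref{alg:main}, serve $S_t=\{i:mr_i\ge Y/K\}$, and predict $h_t(x_t\cap S_t)$. Since $m2^{-J}<Y/K$, inequality \eqref{eq:mass} gives $|S_t|\le K$. By \eqref{eq:invariant}, every feature outside $S_t$ has influence less than $Y/K$. So the prediction is within $sY/K$ of $h_t(x_t)$. Now use \eqref{eq:dense} and $2J2^{-J}\le Y/K$. \qed
\end{proof}

\end{document}
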